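\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\mS{\mathcal{S}}
\newcommand\mO{\mathcal{O}}
\newcommand\av[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\bf Proof}:}{\hfill $\Box$\medskip}

\begin{document}

\title{The Price of Exploration for Learning Equilibria\\ in Ordinal Potential Games.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the perturbed replicator-like algorithm of Bournez and Cohen, one player per round either reinforces the strategy she has just played, with a step of order $b$, or explores, with a step $b^2$. We ask how the size of the exploration step governs the time needed to learn an equilibrium. Write this step as $b\mu$, with $\mu=b^a$ and $a>0$. We prove that in every weakly acyclic game, and hence in every ordinal potential game, the algorithm gets close to a pure Nash equilibrium within $\mu^{-1}\exp(\mO(\sqrt\mu/b))$ expected rounds, up to a factor polylogarithmic in $1/b$. We then build a four-player ordinal potential game which requires $\mu^{-1}\exp(\Omega(\sqrt\mu/b))$ rounds to reach any approximate equilibrium, pure or mixed. The original algorithm therefore does learn in all ordinal potential games, but its worst-case time is $\exp(\Theta(1/\sqrt b))$, and not polynomial as was claimed. With a nonlinear reward function, this happens even in an exact potential game. Exploring less repairs the algorithm: the step $b^3$ gives $b^{-2}$ rounds up to logarithms, and every other power of $b$ is worse. The upper bound rests on a measure that the unperturbed algorithm preserves exactly, in every game.
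\end{abstract}

\section{Introduction}

Imagine customers who choose a provider every day, and who lean a little more towards a provider each time it serves them well. A provider that has fallen out of use would never be tried again, so the customers also give some weight, now and then, to a provider taken at random. Without this exploration the market can freeze in a state that is not an equilibrium.

Bournez and Cohen \cite{BC} proposed an algorithm of this kind. Their exploration is so weak that it disappears from the mean-field limit, which is the replicator equation. One would expect such a perturbation to release the players from bad stationary points and to do nothing else. We show that it can also hold them far from every equilibrium, for a time that is stretched exponential in the inverse step size. We determine how long this can last, and how weak exploration must be to prevent it.

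\vspace{0.1cm}
\textbf{Games and rewards.} Player $i\in\{1,\dots,n\}$ has a finite set $\mS_i$ of $m_i$ pure strategies. A state $q=(q_1,\dots,q_n)$ lists one probability vector per player. We write $K$ for the set of states, $\|\cdot\|$ for the $\ell^1$ norm, $e_\ell$ for a unit vector, and $e_s\in K$ for the \emph{corner} given by a pure profile $s$.

When $s$ is played, player $i$ incurs a cost $r$. It may be random, with a law that depends only on $(i,s)$. A decreasing function $\gamma$ turns it into a \emph{reward} $R=\gamma(r)$. We assume that $R\in[\rho,1]$ for some $\rho>0$. This is automatic if costs are bounded and $\gamma:\R\to[0,1]$ is strictly decreasing. Let $u_i(s)$ be the mean reward, extended to $K$ by taking expectations.

Game-theoretic notions refer to $u$ unless we say otherwise. A state is an \emph{$\epsilon$-Nash equilibrium} if no player can raise her mean reward by more than $\epsilon$ on her own. An \emph{improvement move} $s\to s'$ changes the strategy of one player $i$ and has $u_i(s')>u_i(s)$. If $\gamma$ is strictly decreasing, and either $\gamma$ is affine or costs are deterministic, then rewards and costs have the same improvement moves and pure equilibria.

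\vspace{0.1cm}
\textbf{Weakly acyclic, ordinal and potential games.} A game is \emph{weakly acyclic} if some sequence of improvement moves leads from each pure profile to a pure Nash equilibrium. It is an \emph{ordinal potential game} \cite{MS} if there is a function $\Phi$ on pure profiles whose change under any unilateral deviation has the sign of the deviator's gain. It is an \emph{exact potential game} if the change equals the gain. Each class contains the next. A game has \emph{no ties} if no such gain is zero.

\section{Perturbed Stochastic Learning Algorithms}

\textbf{The algorithm.} Fix $0<\alpha<1$ and positive probabilities $p_1,\dots,p_n$ of sum $1$. The parameters are a small step $b>0$ and an exploration rate $\mu\in[0,1]$. The state $Q(t)$ evolves as follows.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
At round $t$:
\begin{itemize}
\item The players independently draw strategies $s_j(t)$ from their vectors $Q_j(t)$.
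\item One player $i$ is picked, with probability $p_i$. Only her vector changes.
\item With probability $\alpha$ she \emph{reinforces}: $Q_i\leftarrow(1-bR)Q_i+bR\,e_{s_i(t)}$, where $R$ is her reward.
\item Otherwise she \emph{explores}: $Q_i\leftarrow(1-b\mu)Q_i+b\mu\,e_\ell$, where $\ell$ is uniform in $\mS_i$.
\end{itemize}
\end{minipage}}
\end{center}

The perturbed replicator-like dynamics of \cite{BC}, without its optional $\mO(b)$ term, is the case $\mu=b$. We call the case $\mu=0$ \emph{unperturbed}. Writing $\Delta$ for the increment over one round, we have at state $q$
\begin{equation}\label{eq:mean}
\E[\Delta Q_{i,\ell}]=b\alpha p_i\,q_{i,\ell}\bigl(u_i(e_\ell,q_{-i})-u_i(q)\bigr)+b\mu(1-\alpha)p_i\Bigl(\frac1{m_i}-q_{i,\ell}\Bigr).
\end{equation}

Except in Section \ref{sec:compare}, we take $\mu=b^a$ for a fixed $a>0$, we assume $b$ small enough, and we set
$$\Lambda=\frac{\sqrt\mu}{b}+\log\log\frac1b .$$
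Note that $\Lambda\to\infty$ and $b\Lambda\to0$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the game and on $\rho,\alpha,p,a,\epsilon$, but not on $b$ or on the initial state.

\vspace{0.1cm}
\textbf{Results.} In a weakly acyclic game, the algorithm comes close to a pure Nash equilibrium within
$$\mu^{-1}\,(\log 1/b)^C\,\exp(C\sqrt\mu/b)$$
expected rounds, from any state (Theorem \ref{th:upper}). If all pure equilibria are strict, then in the long run it is away from them with probability only $e^{-\Omega(1/b)}$.

One ordinal potential game without ties requires $c\mu^{-1}\exp(c\sqrt\mu/b)$ rounds to reach an $\epsilon$-Nash equilibrium, for a fixed $\epsilon$ and for every $a$ (Theorem \ref{th:lower}). So the worst dependence on $b$ that an ordinal potential game can produce is the following, where $\tilde\Theta$ hides powers of $\log(1/b)$.
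\begin{center}
\begin{tabular}{l|l}
Exploration rate $\mu=b^a$ & Expected number of rounds\\ \hline
$0<a<2$ & $\exp(\Theta(b^{a/2-1}))$\\
$a=1$ (the algorithm of \cite{BC}) & $\exp(\Theta(b^{-1/2}))$\\
$a=2$ & $\tilde\Theta(b^{-2})$\\
$a>2$ & $\tilde\Theta(b^{-a})$
\end{tabular}
\end{center}
The lower bound also holds in an exact potential game, for a suitable $\gamma$ (Corollary \ref{cor:exact}).

Here is an informal reason for the square root. Exploration has no effect during $N$ rounds with probability about $e^{-\mu N}$. Without exploration the algorithm preserves a volume (Lemma \ref{lem:volume}), so its drift cannot hold it back, and it reaches a corner in $N$ rounds with probability at least about $e^{-1/(b^2N)}$. The product is largest for $N=1/(b\sqrt\mu)$. In the slow game, three players oscillate and a fourth acts as a regulator. Whenever the oscillation drifts, one of her rare strategies becomes profitable, grows, and pushes it back. Exploration is what keeps these strategies alive.

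\vspace{0.1cm}
\textbf{Related work.} Theorem 4 of \cite{BC} asserts that the replicator equation of an ordinal potential game has a multiaffine Lyapunov function. Theorem 5 there deduces a time $\mO(1/\epsilon)$ for $b$ of order $\epsilon$. The first proof applies to mixed profiles a sign condition that is only known for pure ones. Our game has periodic orbits and superpolynomial time, so both assertions fail for ordinal games. Theorem \ref{th:upper} shows that the qualitative conclusion of \cite{BC} is nevertheless true.

The unperturbed algorithm is a one-player-at-a-time version of the linear reward-inaction scheme, whose replicator limit and absorption at corners are classical \cite{SPT,BS}. The closest results on perturbed schemes are those of Chasparis \cite{Ch19,Ch25}. They describe the invariant measures when the perturbation tends to $0$ at a fixed step size, and \cite{Ch25} reaches all weakly acyclic games by adding aspiration levels to the algorithm. Other payoff-based rules for these games are given in \cite{MYAS}. We know of no earlier matching time bounds in which the step and the perturbation vanish together.

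Multipopulation replicator flows preserve a volume, and so have no interior attractor \cite{HS}. Building on \cite{BiS}, Abbadi, Laraki and Mertikopoulos \cite{ALM} show that the minimal attractors of a weakly acyclic game without ties are its strict equilibria. Our upper bound follows the same route, down the faces and then along improvement moves, and measures the cost of each stage. For diffusion models of learning, Cauvin, Legacci and Mertikopoulos \cite{CLM} bound the time for a player to approach a pure strategy by an exponential of the inverse variance of the noise. The analogue here would be $e^{\mO(1/b)}$, an order that other discounted reinforcement models do attain \cite{PS}. It is known that mutation can stabilize equilibria of replicator equations \cite{BBA} and create limit cycles in cyclic games \cite{TS}. Our example has no improvement cycle.

We borrow several tools. Driving two chains by the same events is standard for learning models \cite{No}. Section \ref{sec:general} adapts the level-set iteration of De Giorgi and Stampacchia \cite{St}. For diffusions, exit time bounds that are uniform over incompressible drifts appear in \cite{BKNR}. Section \ref{sec:slow} uses first-order averaging and an exponential drift bound in the manner of \cite{Ha}.

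\section{Unperturbed Approximation For Perturbed Algorithms}\label{sec:compare}

The mean-field approximation does not last for the times that interest us. We compare the algorithm with its unperturbed version instead.

A \emph{history} records, for each round, the profile played, the player picked, the type of update, and the reward or explored strategy. Let $\P^\mu_q$ be its law for rate $\mu$ and initial state $q$. From one history, compute the states $X(t)$ with rate $0$ starting at $x$, and the states $Q(t)$ with rate $\mu$ starting at $q$. Only the law of the profile depends on the state. Hence, for any function $G\ge0$ of the first $t$ rounds,
\begin{equation}\label{eq:change}
\E^\mu_q[G]\ge\E^0_x[G\,L_t],\qquad L_t=\prod_{k<t}\prod_{i=1}^n\frac{Q_{i,s_i(k)}(k)}{X_{i,s_i(k)}(k)} .
\end{equation}

\begin{lemma}\label{lem:compare}
There is a constant $C_1$ with the following property. Let $\mu\in[0,1]$ and $\beta\ge0$, and suppose that $q\ge(1-\beta)x$ coordinatewise. Let $N$ and $0<\eta\le1/2$ satisfy $\beta+b\mu N\le\eta$. Then, under $\P^0_x$:
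\begin{itemize}
\item[(i)] almost surely, $\|Q(t)-X(t)\|\le2n\eta$ for all $t\le N$;
\item[(ii)] with probability at least $1-e^{-1/b}$, we have $L_t\ge e^{-C_1\eta/b}$ for all $t\le N$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $i$ and define vectors $D(t)\ge0$, starting from $D(0)=\beta x_i$. When $i$ reinforces, multiply $D$ by $1-bR$. When $i$ explores, add $b\mu X_i(t)$. Otherwise leave $D$ unchanged. By induction,
$$X_i(t)-Q_i(t)\le D(t)\le(\beta+b\mu t)X_i(t).$$
Put $z_t=\|D(t)\|$ and $\xi_t=D_{s_i(t)}(t)/X_{i,s_i(t)}(t)$. For $t\le N$ both are at most $\eta$. Since $\|Q_i(t)-X_i(t)\|\le2z_t$, we get (i).

The conditional mean of $\xi_t$ is $z_t$. Let $1_t$ indicate that $i$ reinforces at round $t$. Set $A=2/(\rho\alpha p_i)$ and $\zeta_t=\xi_t-A\rho z_t1_t$. Given the past,
$$\E\zeta_t=-z_t,\qquad|\zeta_t|\le A\eta,\qquad\E\zeta_t^2\le3A\eta z_t .$$
As $e^v\le1+v+v^2$ for $|v|\le1$, the process $\exp\bigl(\sum_{k<t}\zeta_k/(3A\eta)\bigr)$ is a super-martingale. By the maximal inequality, outside an event of probability $e^{-1/b}/n$,
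$$\sum_{k<t}\zeta_k\le3A\eta\,(1/b+\log n)\quad\mbox{for all }t\le N.$$
Also $z_{k+1}-z_k\le b\mu-b\rho z_k1_k$, so that $\sum_{k<t}\rho z_k1_k\le\eta/b$. Together these give $\sum_{k<t}\xi_k\le C\eta/b$. The factors of $L_t$ that belong to player $i$ have product at least $\prod_{k<t}(1-\xi_k)\ge\exp(-2\sum_{k<t}\xi_k)$. A union bound over $i$ gives (ii).
\end{proof}

\section{General Games and Unperturbed Dynamics}\label{sec:general}

In this section the game is arbitrary and $X(t)$ is the unperturbed chain. It never leaves the relative interior $F$ of the face of $K$ in which it starts.

Let $F$ have dimension $d\ge1$, and let $A_i$ be the support of player $i$ on $F$. Choose reference strategies $\ell_i\in A_i$. The \emph{logarithmic coordinates} $\log(x_{i,\ell}/x_{i,\ell_i})$, for $\ell\in A_i\setminus\{\ell_i\}$, identify $F$ with $\R^d$. Let $m$ be Lebesgue measure in these coordinates. It does not depend on the references, since changing them is a linear map of determinant $\pm1$.

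A \emph{direction} is a pair $(i,\ell)$ with $|A_i|\ge2$ and $\ell\in A_i$. For each direction, $F$ is the disjoint union of the \emph{lines}
$$\bar x^\theta=\bigl(e^{-\theta}\bar x_i+(1-e^{-\theta})e_\ell,\ \bar x_{-i}\bigr),\qquad\theta>0,$$
where $\bar x$ ranges over the relative interior of the facet $x_{i,\ell}=0$. Let $\bar m$ be the measure defined as above on this facet, or the unit mass if the facet is a point. Let $\nu_{\bar x}$ be the law of the reward of $i$ when she plays $\ell$ against $\bar x_{-i}$. Finally put $\theta_R=-\log(1-bR)\in[\rho b,2b]$.

The next lemma says that the volume preserved by the replicator flow is also preserved by the algorithm, with no error term, away from the boundary.

\begin{lemma}\label{lem:volume}
For every measurable $\Psi\ge0$ on $F\times F$ that vanishes on the diagonal,
\begin{equation}\label{eq:lines}
\int_F\E_x\Psi(x,X(1))\,dm=\sum_{(i,\ell)}\alpha p_i\int d\bar m(\bar x)\int d\nu_{\bar x}(R)\int_0^\infty\Psi(\bar x^\theta,\bar x^{\theta+\theta_R})\,d\theta ,
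\end{equation}
where the sum is over directions. If $\psi$ is bounded and measurable, and vanishes whenever $x_{i,\ell}\le b$ for some direction, then
$\int_F\E_x[\psi(X(1))-\psi(x)]\,dm=0$.
\end{lemma}

\begin{proof}
Take $\ell_i\ne\ell$. Along a line of direction $(i,\ell)$ only one logarithmic coordinate varies, and it equals $\log(e^\theta-1)$ plus a constant. Since $x_{i,\ell}=1-e^{-\theta}$, we get $x_{i,\ell}\,dm=d\theta\,d\bar m$. Player $i$ reinforces $\ell$ with probability $\alpha p_ix_{i,\ell}$. This move adds $\theta_R$ to $\theta$, and the law of $R$ does not depend on $\theta$. This proves \eqref{eq:lines}.

The function $\psi$ has compact support in $F$, so \eqref{eq:lines} is finite for the positive and negative parts of $\psi(x')-\psi(x)$. For their difference, the inner integral equals $-\int_0^{\theta_R}\psi(\bar x^\theta)\,d\theta=0$.
\end{proof}

Let $\mathrm{dist}(x)$ be the distance from $x$ to the nearest corner. In the next statement, $\mu=b^a$ only serves to set a deadline.

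\begin{proposition}\label{prop:corner}
In any game, for every $x\in K$ there is $t\le C\Lambda/\mu$ such that
$$\P^0_x\bigl(\mathrm{dist}(X(t))\le Cb\Lambda\bigr)\ge e^{-C\Lambda}.$$
\end{proposition}

\begin{proof}
Let $f=\exp(-\mathrm{dist}/b)$. Let $\tau$ be independent of the chain, with $\P(\tau=t)=\mu(1-\mu)^t$ for $t\ge0$. Put
$$w(x)=\E_xf(X(\tau)),\qquad S=-\log(w+e^{-1/b}).$$
The function $S$ is continuous on $K$, and $S\le0$ at the corners. Since $w(x)\ge(1-\mu)\E_xw(X(1))$,
\begin{equation}\label{eq:super}
\E_x\,e^{S(x)-S(X(1))}\le1+2\mu .
\end{equation}
Suppose that $x'\ge(1-2b)x$. Lemma \ref{lem:compare}, with rate $0$ and $\eta=2b$, gives $w(x')\ge e^{-C_0}(w(x)-e^{-1/b})$ for $C_0=4n+2C_1$. As $e^{-C_0}\le1/2$, we obtain
\begin{equation}\label{eq:reg}
x'\ge(1-2b)x\quad\Longrightarrow\quad S(x')\le S(x)+C_0 .
\end{equation}
In particular, $S$ increases by at most $C_0$ when $\theta\ge0$ increases by at most $2b$ along a line.

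We prove that $S\le C\Lambda$ by induction on the dimension of the face. Suppose that $S\le M$ on the boundary of $F$. For $k\ge k_0=M+C_0$ let $B_k=\{x\in F:S(x)>k\}$. By \eqref{eq:reg}, $B_k$ contains no point with $\theta\le2b$ on any line. So $x_{\min}>b$ on $B_k$, where $x_{\min}$ is the least $x_{i,\ell}$ over all directions. Note that
\begin{equation}\label{eq:box}
m\{x_{\min}\ge r\}\le(2\log(1/r))^d\le C/r\qquad(0<r\le1).
\end{equation}

\emph{Step 1: an energy bound.} Let $\psi=(S-k)_+$ and $\Delta\psi=\psi(X(1))-\psi(x)$. On $B_k$ we have $\Delta\psi\ge S(X(1))-S(x)$, so $\E_xe^{-\Delta\psi}\le1+2\mu$ by \eqref{eq:super}. Elsewhere $\Delta\psi\ge0$, so $\E_xe^{-\Delta\psi}\le1$. By \eqref{eq:reg} we always have $\Delta\psi\le C_0$, and hence $(\Delta\psi)^2\le C(e^{-\Delta\psi}-1+\Delta\psi)$. The linear term integrates to zero by Lemma \ref{lem:volume}. Therefore
\begin{equation}\label{eq:energy}
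\int_F\E_x(\Delta\psi)^2\,dm\le C\mu\,m(B_k).
\end{equation}

\emph{Step 2: the energy of one line.} Let $h>0$ and $B=B_{k+C_0+h}$. Suppose that a line meets $B$ at parameter $\theta^*$. On this line $\psi=0$ on $(0,\theta_R]$, and $\psi\ge h$ on $[\theta^*-\theta_R,\theta^*]$ by \eqref{eq:reg}. So
$$\int_0^{\theta^*-\theta_R}\bigl(\psi(\bar x^{\theta+\theta_R})-\psi(\bar x^\theta)\bigr)\,d\theta\ge h\theta_R\ge\rho bh .$$
By Cauchy--Schwarz, the square of the integrand has integral at least $(\rho bh)^2/\theta^*$. Let $\theta_B(\bar x)$ be the infimum of the parameters at which the line meets $B$, with $\inf\emptyset=\infty$. Then \eqref{eq:lines} and \eqref{eq:energy} give
\begin{equation}\label{eq:cap}
h^2\,\mathrm{cap}(B)\le C\frac{\mu}{b^2}\,m(B_k),\qquad\mbox{where }\ \mathrm{cap}(B)=\sum_{(i,\ell)}\int\frac{d\bar m}{\theta_B}.
\end{equation}

\emph{Step 3: two lower bounds on $\mathrm{cap}(B)$.} Suppose that $v=m(B)>0$. On a line of direction $(i,\ell)$,
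$$\int_{\theta_B}^\infty\Bigl(\frac1{x_{i,\ell}}-1\Bigr)\frac{d\theta}{x_{i,\ell}}=\frac1{e^{\theta_B}-1}\le\frac1{\theta_B}.$$
Since $x_{\min}\le1/2$, this gives $\mathrm{cap}(B)\ge\int_B(2x_{\min})^{-1}dm$. By \eqref{eq:box}, $x_{\min}\le C/v$ on at least half of $B$. Hence $\mathrm{cap}(B)\ge cv^2$.

Next, choose references $\ell_i$ such that the set $B'$ of points of $B$ where each $x_{i,\ell_i}$ is a largest coordinate of $x_i$ has measure at least $v/\prod_im_i$. A line of direction $(i,\ell)$ with $\ell\ne\ell_i$ that meets $B'$ has $\theta_B\le\log2<1$. So $\mathrm{cap}(B)$ is at least the measure of each of the $d$ projections of $B'\subset\R^d$ onto the coordinate hyperplanes. By the Loomis--Whitney inequality \cite{LW}, the product of these $d$ measures is at least $m(B')^{d-1}$. Hence $\mathrm{cap}(B)\ge cv^{1-1/d}$.

With \eqref{eq:cap}, we have found a number $\Lambda_0=C\sqrt\mu/b$ such that
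\begin{equation}\label{eq:rec}
h^2\max(v^2,v^{1-1/d})\le\Lambda_0^2\,m(B_k)\qquad\mbox{whenever }v=m(B_{k+C_0+h})>0 .
\end{equation}

\emph{Step 4: iteration.} Put $v_j=m(B_{k_j})$. As long as $v_j\ge(2b)^d$, set
$$k_{j+1}=k_j+C_0+h_j,\qquad h_j=2\Lambda_0\min\bigl(v_j^{-1/2},v_j^{1/(4d)}\bigr).$$
If $v_j\ge1$, then \eqref{eq:rec} gives $v_{j+1}\le v_j/2$. If $v_j<1$, then \eqref{eq:rec} and $v_{j+1}\le v_j$ give $v_{j+1}\le v_j^{1+1/(2d)}/4$. Since $v_0\le(2\log(1/b))^d$, the iteration stops at an index $j^*=\mO(\log\log(1/b))$. In each of the two phases the $h_j$ are dominated by a geometric series, so $\sum_jh_j\le C\Lambda_0$. Thus $k_{j^*}\le M+C\Lambda$.

Suppose that $S(x)>k_{j^*}+C_0$ for some $x\in F$. Any $x'$ whose logarithmic coordinates are within $b$ of those of $x$ satisfies $x\ge e^{-2b}x'$, and so belongs to $B_{k_{j^*}}$ by \eqref{eq:reg}. This contradicts $v_{j^*}<(2b)^d$. The induction is complete.

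\emph{Conclusion.} As $\Lambda=o(1/b)$, we get $w\ge e^{-C_2\Lambda}$ on $K$ for some constant $C_2\ge1$. Each of the events $\{\tau>2C_2\Lambda/\mu\}$ and $\{\mathrm{dist}(X(\tau))>2C_2b\Lambda\}$ contributes at most $e^{-2C_2\Lambda}$ to $w(x)$. So neither occurs with probability at least $e^{-2C_2\Lambda}$. Conditioning on $\tau$ gives the required $t$.
\end{proof}

\section{Perturbed Dynamics for Weakly Acyclic Games}

We return to the perturbed algorithm. Once it is near a corner, it can follow an improvement move at a cost of the same order as above. We will use that $\mu\log(1/b)\le\sqrt\mu\le b\Lambda$.

\begin{lemma}\label{lem:edge}
Let $s\to s'$ be an improvement move. For every $C$ there is $C'$ such that, from any $q$ with $\|q-e_s\|\le Cb\Lambda$, the algorithm comes within $C'b\Lambda$ of $e_{s'}$ in at most $C'\Lambda/\mu$ rounds with probability at least $e^{-C'\Lambda}$.
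\end{lemma}

\begin{proof}
Let $i$ be the player who moves, and let $\ell=s'_i$.

\emph{Trying $\ell$ once.} Apply Lemma \ref{lem:compare} with $x=e_s$, $N=\lceil1/b\rceil+\lceil1/\mu\rceil$ and $\eta=\mO(b\Lambda)$. Under $\P^0_{e_s}$ the profile $s$ is always played, and
$$\E^0_{e_s}Q_{i,\ell}(t+1)\ge(1-b)\,\E^0_{e_s}Q_{i,\ell}(t)+(1-\alpha)p_ib\mu/m_i .$$
So $\E^0_{e_s}Q_{i,\ell}(t)\ge c\mu$ for $t\ge1/b$. Let $E_t$ be the event that $s$ is played at all rounds before $t$, and that $i$ draws and reinforces $\ell$ at round $t$. These events are disjoint. For $1/b\le t<N$, \eqref{eq:change} gives
$$\P^\mu_q(E_t)\ge\alpha p_i\,\E^0_{e_s}[L_tQ_{i,\ell}(t)]\ge e^{-\mO(\Lambda)}(c\mu-e^{-1/b}).$$
So one of them occurs with probability at least $e^{-\mO(\Lambda)}$. On $E_t$, the state $q'=Q(t+1)$ satisfies $q'_{i,\ell}\ge\rho b$, and $\|q'-e_s\|=\mO(b\Lambda)$ by Lemma \ref{lem:compare}(i). Therefore $q'\ge(1-\mO(b\Lambda))x'$, where $x'=(1-\rho b)e_s+\rho b\,e_{s'}$.

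\emph{Crossing the edge.} The unperturbed chain from $x'$ stays on the segment $[e_s,e_{s'}]$. Put $y=X_{i,\ell}$ and $g=\alpha p_i(u_i(s')-u_i(s))\in(0,1]$. Then
$$\E\Delta y=gb\,y(1-y),\qquad\E(\Delta y)^2\le b^2y(1-y),\qquad|\Delta y|\le b .$$
Hence $e^{-gy/b}$ is a super-martingale. Let $\tau$ be the exit time of $y$ from $(\rho b/2,1-b)$. By optional stopping, the exit is at the lower end with probability at most $e^{-g\rho/2}<1$.

Let $U(y)=\log(y+2b/g)-\log(1-y+b)$. We use $\log(1+v)\ge v-v^2$ for $v\ge-1/2$ on the first term, and convexity on the second. Before $\tau$, this gives
$$\E\Delta U\ge gb\,y(1-y)\Bigl(\frac1{2(y+2b/g)}+\frac1{1-y+b}\Bigr)\ge cb .$$
So $\E\tau=\mO(b^{-1}\log(1/b))$. By Markov's inequality, there is $N'=\mO(b^{-1}\log(1/b))=\mO(\Lambda/\mu)$ such that $\tau\le N'$ and $y(\tau)\ge1-b$ with probability at least $c$.

Apply Lemma \ref{lem:compare} to $q'$, $x'$ and $N'$, with $\eta=\mO(b\Lambda)$, and sum \eqref{eq:change} over the values of $\tau$. The perturbed algorithm from $q'$ comes within $\mO(b\Lambda)$ of $e_{s'}$ in $N'$ rounds with probability at least $e^{-\mO(\Lambda)}$. The Markov property combines the two stages.
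\end{proof}

\begin{theorem}\label{th:upper}
Consider a weakly acyclic game, $\epsilon>0$, and $\mu=b^a$ with $a>0$. There is $C$ such that, for all small $b$ and from every initial state, the expected number of rounds needed to come within distance $\epsilon$ of a pure Nash equilibrium is at most
$$T_b=\mu^{-1}\,(\log1/b)^C\,\exp(C\sqrt\mu/b).$$
If all pure Nash equilibria are strict, there is also $c>0$ such that, for every $t$, the state $Q(t)$ is within distance $\epsilon$ of one of them with probability at least $1-2^{-\lfloor t/T_b\rfloor}-e^{-c/b}$.
\end{theorem}

Note that a state within distance $\epsilon$ of a Nash equilibrium is an $\epsilon$-Nash equilibrium.\medskip

\begin{proof}
Combine Proposition \ref{prop:corner} with Lemma \ref{lem:compare}, taking $q=x$ and $\eta=\mO(b\Lambda)$. From any state, the perturbed algorithm comes within $\mO(b\Lambda)$ of a corner in $\mO(\Lambda/\mu)$ rounds with probability at least $e^{-\mO(\Lambda)}$. At most $\prod_im_i$ improvement moves lead from this corner to a pure equilibrium. Applying Lemma \ref{lem:edge} to each, we get the same statement with ``pure equilibrium'' in place of ``corner''.

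These bounds are uniform in the initial state, so attempts can be repeated. The time $T$ needed to come within $\epsilon/2$ of a pure equilibrium therefore satisfies $\E T\le\mu^{-1}e^{\mO(\Lambda)}\le T_b/2$, for $C$ large. By Markov's inequality and the Markov property, $\P(T>t)\le2^{-\lfloor t/T_b\rfloor}$.

For the second claim we may assume that $\epsilon$ is small. Let $s$ be a strict equilibrium and $V=\|Q-e_s\|=2\sum_i(1-Q_{i,s_i})$. We have $|\Delta V|\le2b$. When $V\le\epsilon$, \eqref{eq:mean} gives $\E\Delta V\le-cbV+2b\mu$. So Proposition \ref{prop:drift} applies with levels $\epsilon/2$ and $\epsilon$, and with $\lambda$ a small multiple of $1/b$. Hence there is $c_1>0$ such that, from $V\le\epsilon/2$, the level $\epsilon$ is reached within $e^{c_1/b}$ rounds with probability at most $e^{-c_1/b}$.

Consider the last $N=\min(t,\lfloor e^{c_1/b}\rfloor)$ rounds before $t$. The probability that $Q(t)$ is farther than $\epsilon$ from all pure equilibria is at most $2^{-\lfloor N/T_b\rfloor}+e^{-c_1/b}$. If $N<t$, the first term is smaller than the second, because $T_b=e^{o(1/b)}$.
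\end{proof}

\section{Slow Ordinal and Potential Games}\label{sec:slow}

\begin{theorem}\label{th:lower}
Fix $\alpha$ and $p_1,\dots,p_4$. There are a $2\times2\times2\times4$ ordinal potential game with deterministic rewards and no ties, constants $\epsilon,c>0$, and a nonempty open subset $U$ of $K$, with the following properties. Let $T$ be the first time at which $Q(t)$ is an $\epsilon$-Nash equilibrium, let $\mu=b^a$, and let $b$ be small enough.
\begin{itemize}
\item[(i)] If $0<a<2$, then $\P\bigl(T\le e^{c\sqrt\mu/b}\bigr)\le e^{-c\sqrt\mu/b}$ from every state of $U$.
\item[(ii)] For every $a>0$, some initial state has $\E T\ge c\,\mu^{-1}e^{c\sqrt\mu/b}$.
\end{itemize}
\end{theorem}

We first build the game and study its replicator equation. The proof of the theorem comes after that.

\vspace{0.1cm}
\textbf{Three oscillating players.} Players $1,2,3$ choose $s_i\in\{-1,1\}$. Let $x_i$ be the mean of $s_i$, and write $x_i=\tanh y_i$. Give player $i$ the payoff $s_ig_i(s)$, where
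$$g(x)=(x_3,\ 2x_3,\ 3x_1-2x_2).$$
In terms of preferences, players $1$ and $3$ want to agree, and player $2$ wants to copy player $3$. The replicator equation is $\dot y=g(x)$. We write $\av{\cdot}$ for the time average over a periodic orbit of this equation, and $D$ for the derivative with respect to $y$. Set
$$f^{(1)}(x)=(0,1,0),\qquad f^{(2)}(x)=(x_2,4x_1,0).$$
The next lemma says that a fourth player can observe the orbit through her payoffs, and can steer it through $f^{(1)}$ and $f^{(2)}$.

\begin{lemma}\label{lem:orbit}
The equation $\dot y=g(x)$ has a nonconstant periodic orbit $\Gamma\subset\{y_2=2y_1\}$, with a neighborhood $W$ filled by periodic orbits, such that the following hold. Let $J=\av{(x_1,x_1x_2)}-\av{(x_1,x_1x_2)}_\Gamma$, viewed as a map from $W$ to $\R^2$.
\begin{itemize}
\item[(i)] The map $J$ and a phase $\varphi\in\R/\mathbb Z$, whose speed is constant on each orbit, are smooth coordinates on $W$.
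\item[(ii)] For every continuous $w>0$ on $\Gamma$, the vectors $\av{w\,DJ\,f^{(1)}}_\Gamma$ and $\av{w\,DJ\,f^{(2)}}_\Gamma$ span $\R^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The functions
$$I=y_2-2y_1,\qquad E=-3\log\cosh y_1+\log\cosh y_2+\log\cosh y_3$$
are conserved. For fixed $I$ we get the planar system
$$\dot y_1=\tanh y_3,\qquad\dot y_3=3\tanh y_1-2\tanh(2y_1+I).$$
For small $I$, the function $E$ has a nondegenerate local minimum in this plane at a point $(y^*(I),0)$, with $y^*(I)=-2I+\mO(I^2)$. Nearby orbits are therefore closed. Label by $(I,r)$ the orbit through $(y^*(I)+r,0)$, for small $r\ge0$. For $r>0$ we have $\partial_rE>0$, so $(I,E)$ are equivalent labels.

In polar coordinates around the minimum, the vector field is smooth up to radius $0$ and its angular speed does not vanish. So time averages of smooth functions are smooth in $(I,r)$, including at $r=0$.

At $r=0$ we have $\av{x_1}=\tanh y^*(I)$. Hence $\partial_I\av{x_1}\ne0$ near $(0,0)$. On $I=0$, each orbit is invariant under $y\mapsto-y$, so $\av{x_1}=0$ and $\partial_r\av{x_1}=0$. Also $x_2=2x_1/(1+x_1^2)$ on $I=0$. So $\av{x_1x_2}$ is positive there for $r>0$ and zero for $r=0$, and $\partial_r\av{x_1x_2}\ne0$ for some arbitrarily small $r>0$. Let $\Gamma$ be such an orbit, with $|x_1|\le1/3$ on it. The Jacobian of $J$ with respect to $(I,r)$ is triangular and invertible at $\Gamma$. Let $\varphi$ be the time elapsed since the labelling point, divided by the period. This proves (i).

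For (ii) we may replace $J$ by $(I,E)$ and assume that $\av w=1$. The derivatives of $(I,E)$ along $f^{(1)}$ and $f^{(2)}$ are $(1,x_2)$ and $(4x_1-2x_2,\ x_1x_2)$. On $\Gamma$,
$$x_1x_2\ge x_1^2,\qquad|x_2|\le2|x_1|,\qquad|4x_1-2x_2|\le4|x_1|^3\le\tfrac49|x_1| .$$
The determinant of the two weighted averages is thus at least $\av{wx_1^2}-\frac89\av{w|x_1|}^2\ge\frac19\av{wx_1^2}>0$.
\end{proof}

By (i), a smooth function on $W$ with average zero on every orbit is the derivative along $\dot y=g$ of a smooth function: integrate it in $\varphi$. We shrink $W$ to a set $\{|J|<r_0\}$ on which the functions below and their derivatives are bounded.

\vspace{0.1cm}
\textbf{The fourth player.} Take unit vectors $v_1,v_2,v_3\in\R^2$ at angles of $120$ degrees. They satisfy $\max_kv_k\cdot\xi\ge|\xi|/2$ for all $\xi\in\R^2$. Put
$$o_k(x)=v_k\cdot\bigl((x_1,x_1x_2)-\av{(x_1,x_1x_2)}_\Gamma\bigr),\qquad\mbox{so that }\av{o_k}=v_k\cdot J .$$
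The vector in parentheses is nonzero at pure profiles. After a rotation of the $v_k$, we may assume that $o_1(s),o_2(s),o_3(s)$ are distinct for each $s$.

Let $G_k$ have derivative $o_k-v_k\cdot J$ along $\dot y=g$. By Lemma \ref{lem:orbit}(ii), there are linear combinations $f_k$ of $f^{(1)}$ and $f^{(2)}$ with
$$\av{e^{G_k}DJ\,f_k}_\Gamma=-\kappa v_k\qquad(k=1,2,3).$$
We fix $\kappa>0$ so small that all components of the $f_k$ have absolute value less than $1$ at pure profiles. Put $f_0=0$.

Player $4$ chooses $s_4\in\{0,1,2,3\}$. For a small $\delta>0$, define payoffs
$$\pi_i(s)=s_i\bigl(g_i(s)+f_{s_4,i}(s)\bigr)\quad(i\le3),\qquad
\pi_4(s)=\begin{cases}0&\mbox{if }s_4=0,\\ o_k(s)-\delta&\mbox{if }s_4=k\ge1.\end{cases}$$
The rewards are $u_i=\frac12+\sigma\pi_i/(\alpha p_i)$, where $\sigma>0$ is small enough for them to lie in $[1/4,1]$.

For $i=1,2,3$, the factor $g_i+f_{s_4,i}$ does not involve $s_i$, and it has the sign of $s_3$, $s_3$, $s_1$ respectively. So
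\begin{equation}\label{eq:potential}
\Phi(s)=A\,(2s_1s_3+s_2s_3)+\pi_4(s)
\end{equation}
is an ordinal potential for a large constant $A$, independent of $\delta$. There are no ties provided that $\delta$ avoids finitely many values.

\vspace{0.1cm}
\textbf{The mean-field dynamics near $\Gamma$.} Write $z_k=q_{4,k}$ for $k=1,2,3$. From now on a dot denotes the derivative along the replicator equation of $\pi$, which is
$$\dot y=g(x)+\sum_kz_kf_k(x),\qquad\dot z_k=z_k\Bigl(o_k(x)-\delta-\sum_jz_j(o_j(x)-\delta)\Bigr).$$
Let $P_k:W\to\R^2$ have derivative $e^{G_k}DJf_k-\av{e^{G_k}DJf_k}$ along $\dot y=g$. We remove the oscillating terms by setting
$$Y_k=z_ke^{-G_k},\qquad Y=Y_1+Y_2+Y_3,\qquad\hat J=J-\sum_kY_kP_k .$$
Differentiation gives, with constants independent of $\delta\le1$,
\begin{equation}\label{eq:averaged}
\dot Y_k=Y_k\bigl(v_k\cdot\hat J-\delta+\mO(Y)\bigr),\qquad
\dot{\hat J}=\sum_kY_k\bigl(-\kappa v_k+\mO(|\hat J|+Y+\delta)\bigr).
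\end{equation}
Define
$$H=\frac{|\hat J|^2}{2\kappa}+Y,\qquad h=\frac{36\delta^2}{\kappa},\qquad\mathcal W=\{q:\ y\in W,\ H(q)\le4h\}.$$
On $\mathcal W$ we have $|\hat J|=\mO(\delta)$ and $Y=\mO(\delta^2)$. For small $\delta$, the set $\mathcal W$ is thus a compact neighborhood in $K$ of the curve $\Gamma\times\{z=0\}$, and it shrinks to this curve as $\delta\to0$.

In $\dot H$ the terms $Y_k\,v_k\cdot\hat J$ cancel, which leaves $\dot H=Y(-\delta+\mO(\delta^2))$ on $\mathcal W$. We fix $\delta$ so small that, on $\mathcal W$,
\begin{equation}\label{eq:trap}
\dot H\le-\frac\delta2Y,\qquad\dot Y_k\ge\frac\delta2Y_k\ \mbox{ whenever }v_k\cdot\hat J\ge2\delta,\qquad\dot y\ne0 .
\end{equation}
By the last condition, $\mathcal W$ contains no Nash equilibrium. By compactness, it contains no $\epsilon$-Nash equilibrium for some $\epsilon>0$.

\medskip
\noindent{\bf Proof of Theorem \ref{th:lower}}: Let $a<2$, so that $b+\mu=o(\sqrt\mu)$. The function $H$ has almost no drift when $Y$ is very small. We add a term that records the growth of the rare strategies. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,2\delta]$ and to $1$ on $[3\delta,\infty)$. For a constant $0<\nu\le\min(1,h/3)$, to be fixed below, put
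$$\chi_k=\chi(v_k\cdot\hat J),\qquad Z_k=e^{-Y_k/\sqrt\mu},\qquad V=H+\nu\sum_k\chi_kZ_k,\qquad\Sigma=\sum_k\chi_kZ_k\frac{Y_k+\mu}{\sqrt\mu}.$$
Then $H\le V\le H+h$. We estimate one round from a state of $\mathcal W$ with $V<3h$. For small $b$ the next state is still in $\mathcal W$.

By \eqref{eq:mean} and Taylor's formula, any fixed smooth function $\Theta$ satisfies $\E\Delta\Theta=b\sigma\dot\Theta+\mO(b(b+\mu))$. So \eqref{eq:averaged} and \eqref{eq:trap} give
$$\E\Delta H\le-cbY+Cb(b+\mu),\qquad|\E\Delta\chi_k|\le Cb(Y+b+\mu).$$

For $Y_k$ we need errors proportional to $Y_k+\mu$. We always have $|\Delta Y_k|\le Cb$. Moreover $|\Delta Y_k|\le Cb(Y_k+\mu)$ unless player $4$ reinforces $k$, which has probability at most $CY_k$. Hence
$$\E|\Delta Y_k|\le Cb(Y_k+\mu),\qquad\E(\Delta Y_k)^2\le Cb^2(Y_k+\mu).$$
Since only one player moves, only one of the factors $z_k$ and $e^{-G_k}$ changes. Applying \eqref{eq:mean} to the first and Taylor's formula to the second, we get
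$$\E\Delta Y_k=b\sigma\dot Y_k+\tfrac14b\mu(1-\alpha)p_4e^{-G_k}+\mO(b(b+\mu)Y_k).$$
Where $\chi_k>0$, this is at least $cb(Y_k+\mu)$, by \eqref{eq:trap}.

Since $|\Delta Y_k|/\sqrt\mu\le1$, we have
$$\Delta Z_k\le Z_k\Bigl(-\frac{\Delta Y_k}{\sqrt\mu}+\frac{(\Delta Y_k)^2}{\mu}\Bigr),\qquad|\Delta Z_k|\le2Z_k\frac{|\Delta Y_k|}{\sqrt\mu}.$$
Using $b=o(\sqrt\mu)$ and $Z_k(Y_k+\mu)/\sqrt\mu\le2$, it follows that
$$\sum_k\chi_k\E\Delta Z_k\le-cb\Sigma,\qquad\E|\Delta\chi_k\Delta Z_k|\le Cb^2,\qquad\sum_k\chi_k^2\,\E(\Delta Z_k)^2\le\frac{Cb^2\Sigma}{\sqrt\mu}.$$
Now expand $\Delta(\chi_kZ_k)=\chi_k\Delta Z_k+Z_k\Delta\chi_k+\Delta\chi_k\Delta Z_k$. None of the constants so far depends on $\nu$. We fix $\nu$ so small that the term $C\nu bY$ coming from the $\Delta\chi_k$ is absorbed by the drift of $H$. Then
\begin{equation}\label{eq:V}
\E\Delta V\le-cb(Y+\Sigma)+Cb(b+\mu),\qquad\E(\Delta V)^2\le Cb^2\Bigl(1+\frac\Sigma{\sqrt\mu}\Bigr),\qquad|\Delta V|\le\frac{Cb}{\sqrt\mu}.
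\end{equation}

Suppose in addition that $V\ge2h$, so that $H\ge h$. We claim that $Y+\Sigma\ge\sqrt\mu/e$. This is clear if $Y\ge\sqrt\mu$. Otherwise $Y\le h/2$, so $|\hat J|\ge6\delta$ and $\chi_k=1$ for some $k$. As $Z_k\ge1/e$, we get $\Sigma\ge\sqrt\mu/e$, as claimed. For $2h\le V<3h$, \eqref{eq:V} therefore becomes
$$\E\Delta V\le-cb(Y+\Sigma),\qquad\E(\Delta V)^2\le\frac{Cb^2}{\sqrt\mu}(Y+\Sigma).$$
So Proposition \ref{prop:drift} applies with levels $2h$ and $3h$, and with $\lambda$ a small multiple of $\sqrt\mu/b$.

Take $U=\{q\in\mathcal W:H(q)<h\}$, on which $V\le2h$. Up to the time when $V$ reaches $3h$, the state is in $\mathcal W$ and is not an $\epsilon$-Nash equilibrium. Thus $\P(T\le N)\le(1+eN)e^{-\lambda h}$. This proves (i). It also proves (ii) for $a<2$, since then $\log(1/\mu)=o(\sqrt\mu/b)$.

For $a\ge2$, start at a corner $e_s$ that is not an equilibrium. Decrease $\epsilon$ so that some neighborhood of $e_s$ contains no $\epsilon$-Nash equilibrium. Apply Lemma \ref{lem:compare} with $q=x=e_s$, $N=\lfloor1/\mu\rfloor$ and $\eta=b$. With probability at least $e^{-C_1}/2$, the state stays within $2nb$ of $e_s$ for $N$ rounds. As $\sqrt\mu/b\le1$, this gives (ii).\hfill$\Box$

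\medskip
The function $\gamma$ is a free parameter of the algorithm, and it does not affect preferences between deterministic costs. It can nevertheless produce the same slowdown on its own.

\begin{corollary}\label{cor:exact}
There are deterministic costs that form an exact potential game, and a continuous strictly decreasing $\gamma:\R\to(0,1)$, for which (i) and (ii) of Theorem \ref{th:lower} hold. This is so whether $\epsilon$-Nash equilibria are defined by the costs or by the rewards.
\end{corollary}

\begin{proof}
Number the pairs $(i,s_{-i})$ by $j=1,\dots,M$. With $\Phi$ as in \eqref{eq:potential} and $j=j(i,s_{-i})$, set
$$c_i(s)=M+2-j-\sigma\Phi(s),\qquad u_i(s)=\frac12+\frac j{4M}+\frac{\sigma\pi_i(s)}{\alpha p_i}.$$
The costs have the exact potential $-\sigma\Phi$. For small $\sigma$, values with different $j$ are ordered by $j$, in opposite ways for $c$ and for $u$. Values with the same $j$ are also ordered in opposite ways, because $\Phi$ is an ordinal potential for $\pi$. So $c_i(s)\mapsto u_i(s)$ is a well-defined strictly decreasing map on a finite set, and it extends to the required $\gamma$.

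The added terms $j/(4M)$ do not change \eqref{eq:mean}, so the proof of Theorem \ref{th:lower} applies to these rewards. It remains to check that $\mathcal W$ contains no equilibrium of the costs. At such an equilibrium with $z=0$ and with players $1,2,3$ fully mixed, we would have $x_3=0$ and $2x_1+x_2=0$. On $y_2=2y_1$ this forces $y=0$, which is not on $\Gamma$. The cost differences of players $1,2,3$ are proportional to $\sigma$ and do not otherwise depend on $\delta$. So $\mathcal W$ contains no such equilibrium when $\delta$ is small, and compactness gives $\epsilon$.
\end{proof}

All our bounds concern a fixed game as $b\to0$, and we have not tracked the dependence of the constants on the game. The slow game has no ties, but its construction uses two exact first integrals. We do not know whether the time $\exp(\Omega(1/\sqrt b))$ occurs on an open set of ordinal potential games, or with two players.

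\appendix

\section{A Result About Super-Martingales}

The following is a standard exponential drift bound; compare \cite{Ha}.

\begin{proposition}\label{prop:drift}
Let $(V_t)$ be an adapted real process, let $\lambda>0$, and let $l_0<l_1$ be levels with $V_0\le l_0$. Let $\tau$ be the first time at which $V_t\ge l_1$. Suppose that for $t<\tau$ we have $\lambda|\Delta V_t|\le1$, and that
$$\E[\Delta V_t+\lambda(\Delta V_t)^2\mid\mathcal F_t]\le0\qquad\mbox{whenever }V_t\ge l_0 .$$
Then $\P(\tau\le N)\le(1+eN)\,e^{-\lambda(l_1-l_0)}$ for every $N$.
\end{proposition}

\begin{proof}
Let $M_t=\exp(\lambda(V_{t\wedge\tau}-l_0))$, and let $t<\tau$. If $V_t\ge l_0$, the inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives $\E[M_{t+1}\mid\mathcal F_t]\le M_t$. If $V_t<l_0$, then $M_{t+1}\le e$. So $M_t-et$ is a super-martingale, and $\E M_N\le1+eN$. Markov's inequality concludes.
\end{proof}

\end{document}
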